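# Mass-Preserving Attention Compaction in Unrestricted Dimension: The Exponent Is 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed key–value (KV) cache should answer unseen queries and remain valid when further tokens are appended. We study positively weighted caches, with freely chosen keys and values, that preserve the attention output within $\varepsilon$ and the softmax normaliser within a factor $1\pm\varepsilon$ for all queries of norm at most $\rho$. Suppose the original keys are centred, keys and values lie in unit balls of unrestricted dimension, $\rho\ge1$, and $\varepsilon$ is below an absolute constant. We prove that the optimal worst-case size is $e^{\rho}\varepsilon^{-4/3}$, up to powers of $\rho+\log(1/\varepsilon)$. Subsets of the cache can require $\Omega(e^{\rho}\varepsilon^{-2})$ pairs. Our upper bound is attained in randomised polynomial time by an equally weighted subset whose pairs have been moved slightly. It covers matrix values in Frobenius norm and has a streaming version. The same exponent governs the uniform approximation of Gaussian kernel density estimates by positive combinations of Gaussians.

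## 1 Introduction

Long-context decoding is limited by the memory of the KV cache. The theory of query-oblivious compression has concentrated on *coresets*, which keep some pairs and discard the rest (Kochetkova et al., 2025; Liberty et al., 2026; Cohen, 2026). Practical methods also write new pairs into the cache (Eyuboglu et al., 2026; Zweiger et al., 2026). We determine the worst-case value of this freedom in high dimension.

**Problem definition.** A cache consists of keys $k_1,\dots,k_n\in\mathbb R^{d_k}$ and values $M_1,\dots,M_n\in\mathrm{Sym}(m)$, with $\|k_i\|\le1$ and $\|M_i\|_F\le1$. The keys are *centred* if $\sum_ik_i=0$. Put
$$B(q)=\sum_ie^{q^\top k_i},\qquad \mathrm{Attn}(q)=\frac1{B(q)}\sum_ie^{q^\top k_i}M_i .$$
For arbitrary pairs $(k'_j,M'_j)_{j\le s}$ with weights $w_j>0$, define $B'$ and $\mathrm{Attn}'$ in the same way from the terms $w_je^{q^\top k'_j}$. These pairs form an *$\varepsilon$-compaction* of size $s$ if, for all $\|q\|\le\rho$,
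$$\|\mathrm{Attn}'(q)-\mathrm{Attn}(q)\|_F\le\varepsilon, \tag{1}$$
$$|B'(q)-B(q)|\le\varepsilon B(q). \tag{2}$$
Condition (1) also bounds the operator-norm error. We use only the Euclidean structure of $\mathrm{Sym}(m)$, so all results hold for vector values too.

**Why the normaliser.** During decoding, the compressed pairs compete with later tokens, and the mass $B'(q)$ decides their share of the attention. Up to constants, (1) and (2) say that the compressed cache stays accurate under every continuation (Proposition 1). Zweiger et al. (2026) match the mass for this reason, and the halving constructions of coresets control it as well.

**The cost of dimension.** Anonymous (2026), the starting point of this work, constructs operator-norm coresets of size
$$O\big(e^\rho(\omega(W)+1+\sqrt{d_k\log(1+\rho)})/\varepsilon\big),$$
where $\omega(W)$ is the spectral Gaussian width of the span of the values. As the dimensions grow, every subset method eventually falls back to the sampling rate $\varepsilon^{-2}$ (Table 1). *Can a softmax cache with new keys beat that rate in every dimension? If so, what is the right exponent?*

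**Main results.** Let $\Lambda=\rho+\log(1/\varepsilon)$. The letters $C,c,\varepsilon_0$ denote positive absolute constants.

**Theorem 1 (Dimension-free compaction).** *Let $\rho\ge1$, $\varepsilon\in(0,\frac12]$, and let the keys be centred. A randomised algorithm, running in time polynomial in $n,d_k,m$, returns with probability at least $0.9$ an $\varepsilon$-compaction of size at most*
$$C\Lambda^{20}\,e^{\rho}\varepsilon^{-4/3}.$$
*Its weights are equal. Each of its pairs is an original pair whose key and value have moved by at most $\varepsilon^{1/3}$. For all $\|q\|\le\rho$ and $\|U\|_F\le1$, it also preserves the attention-weighted variance of $\langle U,M_i\rangle$ within $\varepsilon$.*

For vector values, the last statement preserves the covariance of the attended values in operator norm.

**Theorem 2 (Lower bound).** *For all $\rho\ge1$ and $\varepsilon\le\varepsilon_0$, there are centred keys in a unit ball of dimension $O(e^\rho\varepsilon^{-2/3})$ for which every positively weighted cache satisfying (2) has size at least*
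$$c\,\Lambda^{-14}\,e^{\rho}\varepsilon^{-4/3}.$$
*The new keys may have any position, norm and precision.*

**Table 1:** Worst-case sizes. The notation $\tilde\Theta$ hides powers of $\Lambda$.

| Cache | Dimensions | Size | Reference |
|---|---|---|---|
| Subset | given | $O(e^\rho(\omega(W)+1+\sqrt{d_k\log(1+\rho)})/\varepsilon)$ | Anonymous (2026), operator norm |
| Subset | unrestricted | $O(e^{2\rho}\varepsilon^{-2})$ | Cohen (2026) |
| Subset | unrestricted | $\Omega(e^{\rho}\varepsilon^{-2})$ for $\rho\ge2$ | Liberty et al. (2026), Theorem 7 at $d\asymp\varepsilon^{-2}$ |
| **Compaction** | unrestricted | $\tilde\Theta(e^\rho\varepsilon^{-4/3})$ | **Theorems 1 and 2** |

For streams, we follow Anonymous (2026) and measure how far a prefix is from centred by $\mu_\tau=\|\frac1\tau\sum_{i\le\tau}k_i\|$.

**Theorem 3 (Causal compaction).** *Fix a horizon $n$, $\rho\ge1$, $\varepsilon,\delta\in(0,\frac12]$ and $\mu\in[0,1]$. There is a randomised polynomial-time streaming algorithm whose cache holds at most*
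$$C\big(\Lambda+\log(n/\delta)\big)^{C}e^{\rho(1+\mu)}\varepsilon^{-4/3}$$
*weighted pairs. With probability at least $1-\delta$, at every time $\tau\le n$ with $\mu_\tau\le\mu$, this cache is an $\varepsilon$-compaction of the first $\tau$ pairs. Each incoming pair may depend on the earlier caches.*

**Theorem 4 (Gaussian kernel density estimates).** *For a finite $P\subset\mathbb R^d$ let $\mathrm{KDE}_P(z)=|P|^{-1}\sum_{x\in P}e^{-\|z-x\|^2/2}$, and let $\varepsilon\le\varepsilon_0$. In every dimension, $\mathrm{KDE}_P$ is uniformly within $\varepsilon$ of a sum $\sum_{j\le s}c_je^{-\|z-y_j\|^2/2}$ with $c_j>0$ and $s\le\varepsilon^{-4/3}\log^{C}(1/\varepsilon)$. For some $P$ in dimension $O(\varepsilon^{-2/3})$, every such sum has $s\ge\varepsilon^{-4/3}\log^{-C}(1/\varepsilon)$. The $c_j$ are not required to sum to one.*

## 2 Theoretical analysis

This section gives the construction and the main lemmas. Appendix A contains the full proofs of the upper bounds, and Appendix B those of the lower bounds.

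### 2.1 Preliminaries

**Proposition 1 (Continuations).** *Let the keys be centred. A continuation appends the same pairs, with weight one and values of norm at most one, to both caches.*

*(a) An $\varepsilon$-compaction has output error at most $3\varepsilon$ after every continuation.*

*(b) A positively weighted cache with output error at most $\varepsilon\le\frac14$ after every continuation satisfies (2) with $16\varepsilon$.*

*Proof.* (a) If the appended pairs have mass $B_+$, then (2) gives $|\frac{B'}{B'+B_+}-\frac B{B+B_+}|\le\varepsilon$. This change of mixing proportion adds at most $2\varepsilon$ to the error in (1).

(b) Jensen's inequality gives $B(q)\ge n$. Append $t=\lceil B(q)\rceil\le2B(q)$ zero keys, once with a unit value $M$ and once with $-M$. Subtracting the outputs shows that $p=\frac t{B+t}\ge\frac12$ and $p'=\frac t{B'+t}$ differ by at most $\varepsilon$. Hence $|B'-B|=t|p-p'|/(pp')\le16\varepsilon B$. ∎

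**Families.** We treat a key and its value as one point.

**Definition 1.** Let $R\ge1$. A *family* $X$ is a list of points $x_i$ with amplitudes $a_i>0$. It is *admissible* if $\|x_i\|\le R$ and $a_i\le e^{-\|x_i\|^2/2}$ for all $i$. It has *slack* $\theta$ if it stays admissible whenever each point moves by at most $\theta/R$. Amplitudes never change. Write
$$B_X(z)=\sum_ia_ie^{\langle z,x_i\rangle},\qquad N(z)=e^{\|z\|^2/2}.$$

**The tensor lift.** Let $\psi(x)=\bigoplus_{t\ge0}x^{\otimes t}/\sqrt{t!}$, so that $\langle\psi(z),\psi(x)\rangle=e^{\langle z,x\rangle}$ and $\|\psi(z)\|=N(z)$. In an admissible family, the features $\phi_i=a_i\psi(x_i)$ have norm at most one. Computations take place in their span, which is obtained from their Gram matrix. Running times count exact real operations.

### 2.2 Main challenges

**1) Signs cannot cancel a gradient.** For orthonormal keys, every signing has $\|\sum_i\sigma_ik_i\|=\sqrt n$, and a query can align with this vector. We therefore sign only half of the points. The other half move so as to cancel the gradient of the signed sum.

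**2) Moving a key has a nonlinear cost.** Moves $\Delta_j$ create errors governed by the covariance-valued attention sum $\sum_je^{\langle z,x_j\rangle}\Delta_j\Delta_j^\top$. Bounding this matrix by its trace recovers only the sampling rate. As in Anonymous (2026), the gain comes from paying only for its quadratic forms. We choose signs that also balance the moves they cause.

**3) Free keys can store unlimited information.** Counting bits does not bound the size of a compaction. We build an instance on which positivity confines most of the mass near a finite set, and test it with polynomials that are insensitive to small moves.

### 2.3 Compaction from one balancing step

**Algorithm 1: Balance and move.** *Input:* an admissible family of $n$ points with $4\mid n$, and a parameter $L$.

1. Pair the points. Using independent fair coins, put one point of each pair in $I$ and the other in $H$.
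2. Put $\Sigma_H=\sum_{j\in H}\phi_j\phi_j^\top$ and $G=(\Sigma_H+L\,\mathrm{Id})^{-1/2}$. Define $u_i=G\phi_i$ and $\hat\phi_i=\sum_{j\in H}\langle u_j,u_i\rangle\phi_j$.
3. For $i\in I$, with $e_i$ the standard basis of $\mathbb R^I$, form
$$\xi_i=\big(e_i,\ \phi_i,\ \hat\phi_i\otimes x_i/R,\ \sqrt L\,u_i\otimes x_i/R\big).$$
Pair the indices of $I$ and run the Gram–Schmidt walk on the vectors $(\xi_i-\xi_{i'})/4$. This gives signs $\sigma_i$ that are opposite within each pair.
4. Return the family $S$ of points of $I$ with $\sigma_i=1$. Also return the family $H'$ of points $x_j+\Delta_j$ for $j\in H$, where
$$\Delta_j=-\sum_{i\in I}\sigma_i\langle u_j,u_i\rangle x_i .$$

**Lemma 1 (One step).** *There are absolute constants $C_0,C$ with the following property. Let $\lambda\ge R^2+\log n$ and $L\ge C_0\lambda^5$. With probability at least $1-e^{-3\lambda}$, Algorithm 1 has $R\|\Delta_j\|\le C\lambda^{3/2}L^{-1/2}$ for all $j$, and for all $\|z\|\le R$,*
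$$|2B_S(z)+B_{H'}(z)-B_X(z)|\le C\lambda^{5/2}L^{-3/2}\big(B_X(z)+L^2N(z)\big).$$

The exponent is visible here. If $F=B_X(z)/N(z)$, the error in units of $N(z)$ is about $\sqrt L+FL^{-3/2}$. At $L=\sqrt F$ this is $F^{1/4}$, a relative error of $F^{-3/4}$.

**Lemma 2 (Repeated halving).** *There is an absolute constant $C_1$ with the following property. Let $X$ have $n$ points, where $n$ is a power of two, and let $2^\ell\le n$, $\lambda\ge R^2+\log n$ and $\eta\in(0,1]$. Put*
$$L=C_1\lambda^7\eta^{-2/3},\qquad\theta=\ell/(4\lambda)\le\tfrac12,$$
*and suppose that $X$ has slack $\theta$. With probability at least $1-e^{-\lambda}$, a polynomial-time algorithm selects $n/2^\ell$ points and moves each by at most $\theta\eta^{1/3}/R$, so that the resulting family $Y$ satisfies*
$$|2^\ell B_Y(z)-B_X(z)|\le\theta\eta\big(B_X(z)+2^\ell L^2N(z)\big)\qquad(\|z\|\le R).$$

For Theorem 1 we apply Lemma 2 to the points $(\sqrt\rho\,k_i,M_i)$. This preserves the joint Laplace transform of keys and values. Its first two derivatives in the value variable give the mean and the variance.

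### 2.4 The exponent is tight

All measures below are positive and finitely supported. Two measures $\nu,\nu'$ are *$\delta$-close* if
$$\Big|\int\prod_{l=1}^p\langle v_l,y\rangle\,d(\nu'-\nu)(y)\Big|\le\delta$$
for all $1\le p\le4$ and all unit vectors $v_1,\dots,v_p$.

**Lemma 3 (A rigid set).** *There are absolute constants $c_0,d_0>0$ with the following property. For every perfect square $d\ge d_0$ there is a nonempty set $E\subset\mathbb R^{2d+4\sqrt d}$ of at most $d^2$ points, all of norm $\sqrt6$. Let $\nu$ give mass $2/d^2$ to each of them. If $\nu'$ has total mass at most $\sqrt d$ and is $c_0d^{-3/2}$-close to $\nu$, then every set $T$ of at most $c_0d^2$ points satisfies*
$$\nu'\big(\{\|y\|\ge\tfrac12\}\setminus T\big)>\tfrac1{100}.$$

The proof rests on the identity
$$a^2b+ab^2-ab=a^2b^2-(a^2-a)(b^2-b).$$
Each term on the left is linear in some variable, so signed sums of such terms are cheap to test by moments. The right side shows that the polynomial has zero gradient at the points of $\{0,1\}^2$ where $ab=0$. Lemma 3 thus forces about $d^2$ points at accuracy $d^{-3/2}$. Taking about $e^\rho$ orthogonal copies gives Theorem 2.

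### 2.5 Causal compaction and kernel densities

The error in Lemma 2 is additive over blocks, and the lemma does not assume centring. Merge-and-reduce therefore gives Theorem 3. For Theorem 4, note that $B_X/N$ is a positive combination of Gaussians. A partition into clusters of polylogarithmic radius removes any dependence on the diameter.

## 3 Related work

**KV-cache compression.** Eyuboglu et al. (2026) train synthetic caches, and Zweiger et al. (2026) fit output and mass on reference queries. Schröder & Mackey (2026) keep a subset of the keys and refit values and signed weights by the Nyström method. Step 2 of Algorithm 1 is a ridge version of that projection, used here to move keys. Chen et al. (2026a) give nearly tight per-query streaming bounds in polylogarithmic dimension. Chen et al. (2026b) treat weighted subsets when key–query similarities are bounded.

**Attention coresets.** The closest results are those in Table 1. The whole-ball model is due to Liberty et al. (2026). Halving on tensor features comes from Karnin & Liberty (2019) and Kochetkova et al. (2025), and Cohen (2026) runs it with the Gram–Schmidt walk. Matrix values and the prefix drift come from Anonymous (2026).

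**Discrepancy and kernel densities.** For subsets, the dimension-free size of a Gaussian KDE coreset is $\Theta(\varepsilon^{-2})$ (Phillips & Tai, 2018; 2020). Theorem 4 treats free centres. We also borrow several tools:

- The identity block in step 3 follows Harshaw et al. (2024).
- Dimension-free covers of linear classes are due to Zhang (2002).
- Chaining in the largest score follows Rudelson & Vershynin (2008).
- Merge-and-reduce goes back to Bentley & Saxe (1980).
- The clustering follows Linial & Saks (1993).

## 4 Discussion and conclusion

**Limitations.** The logarithmic factors are large and unoptimised, and we report no experiments. Theorem 1 improves on the dimension-dependent bound only when $d_k+\omega(W)^2$ exceeds $\varepsilon^{-2/3}$ by such factors. The factor $e^\rho$ remains, and Theorem 2 shows that free keys cannot remove it. The lower bound uses both positive weights and condition (2), and makes no claim when either is dropped.

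**Conclusion.** In unrestricted dimension, moving the retained pairs lowers the exponent of $1/\varepsilon$ from $2$ to $4/3$. Up to logarithmic factors, no positively weighted cache that supports arbitrary continuations does better in the worst case.

## A Proofs of the upper bounds

### A.1 External facts

A random vector $\Xi$ is *$K$-subgaussian* if $\mathbb Ee^{\langle v,\Xi\rangle}\le e^{K^2\|v\|^2/2}$ for all $v$.

**Fact 1** (Bansal et al., 2018). Given vectors of norm at most one, the Gram–Schmidt walk samples, in polynomial time, signs whose signed sum is $\sqrt{40}$-subgaussian.

**Fact 2** (Hsu et al., 2012). If $\Xi$ is $K$-subgaussian and $A$ is a fixed matrix, then $\|A\Xi\|\le K(\|A\|_F+\sqrt{2t}\,\|A\|_{\rm op})$ with probability at least $1-e^{-t}$.

**Fact 3** (Tropp, 2015, Theorem 4.1.1). Let $A_p$ be symmetric $n\times n$ matrices with $\|\sum_pA_p^2\|_{\rm op}\le v$, and let $\epsilon_p$ be independent fair signs. Then $\Pr(\|\sum_p\epsilon_pA_p\|_{\rm op}\ge t)\le2ne^{-t^2/(2v)}$.

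**Fact 4** (Markov's polynomial inequality). A polynomial $P$ of degree at most $D$ satisfies $\max|P'|\le2D^2\max|P|$, with both maxima over $[-\frac12,\frac12]$.

**Fact 5** (Vershynin, 2018, Theorem 4.4.5). At least half of the matrices in $\{\pm1\}^{d\times d}$ have operator norm at most $C\sqrt d$.

### A.2 Proof of Lemma 1

*Step 1: the split.* Let $\Sigma_I=\sum_{i\in I}\phi_i\phi_i^\top$ and $v_i=(\Sigma_I+\Sigma_H+L\,\mathrm{Id})^{-1/2}\phi_i$. The $v_i$ do not depend on the split, and they satisfy $\|v_i\|^2\le1/L$ and $\sum_iv_iv_i^\top\preceq\mathrm{Id}$.

The difference $\sum_Iv_iv_i^\top-\sum_Hv_jv_j^\top$ is a Rademacher series over the pairs, with variance at most $2/L$. By Fact 3 its norm is at most $\frac12$, except with probability $2ne^{-L/16}\le e^{-4\lambda}$. Fix such a split. Then $\Sigma_I\preceq3\Sigma_H+L\,\mathrm{Id}$.

Let $U_I$ and $U_H$ be the matrices with columns $u_i$ for $i\in I$ and $i\in H$. Since $\hat\phi_i=\Sigma_HG^2\phi_i$, we have
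$$\|U_I\|_{\rm op}\le\sqrt3,\quad\|U_H\|_{\rm op}\le1,\quad\|u_i\|\le L^{-1/2},\quad\|\hat\phi_i\|\le1,\quad\phi_i-\hat\phi_i=LGu_i. \tag{3}$$

*Step 2: signs and moves.* By (3), $\|\xi_i\|\le2$. Fact 1 shows that $\Xi=\sum_I\sigma_i\xi_i$ is $4\sqrt{40}$-subgaussian. So is each of its blocks, and the first block is $\sigma$ itself.

The linear map $\sigma\mapsto\Delta_j$ has Frobenius norm at most $R\|U_I^\top u_j\|\le R\sqrt{3/L}$. Apply Fact 2 with $t=5\lambda$ to each $j$. Except with probability $e^{-4\lambda}$,
$$R\|\Delta_j\|\le C\lambda^{3/2}L^{-1/2}\le1\qquad(j\in H). \tag{4}$$

*Step 3: nets.* We claim that for each $\alpha>0$ there is a set $\mathcal N_\alpha$ of at most $\exp(8\lambda^3/\alpha^2)$ points such that every $\|z\|\le R$ has some $z'\in\mathcal N_\alpha$ with
$$\|z'\|\le\|z\|,\qquad\max_{i\le n}|\langle z-z',x_i\rangle|\le\alpha .$$

Start from $p=0$. While some $i$ has $|\langle z-p,x_i\rangle|>\alpha/2$, add $\pm\alpha x_i/(2R^2)$ to $p$, with the sign of that inner product. Each update lowers $\|z-p\|^2$ by at least $\alpha^2/(4R^2)$. Hence there are at most $(2n+1)^{4R^4/\alpha^2}\le\exp(8\lambda^3/\alpha^2)$ possible outcomes $p$. For each outcome, put in $\mathcal N_\alpha$ the point of least norm in
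$$\{z:\|z\|\le R,\ \max_i|\langle z-p,x_i\rangle|\le\alpha/2\}.$$
This proves the claim.

Now set $\alpha=L^{-1/2}$ and $\alpha_l=2^{-l}\alpha$ for $0\le l\le l^*$, where $l^*=\lceil\log_2n\rceil\le2\lambda$. Given $z$, let $z_l\in\mathcal N_{\alpha_l}$ be its approximation. Put
$$t_i=\langle z-z_0,x_i\rangle,\qquad t_i^l=\langle z_l-z_0,x_i\rangle.$$
Then $t^0=0$, and for every $i$,
$$|t_i|\le\alpha,\quad|t_i^l|\le2\alpha\le1,\quad|t_i^l-t_i^{l-1}|\le3\alpha_l,\quad|t_i-t_i^{l^*}|\le1/n. \tag{5}$$

*Step 4: decomposing the error.* Let $\Phi=\psi(z_0)/N(z_0)$, a unit vector. Define
$$f_i=\langle\Phi,\phi_i\rangle\in(0,1],\qquad\hat f_i=\langle\Phi,\hat\phi_i\rangle,\qquad F=\sum_{i\le n}f_i,\qquad\Gamma=1+F/L^2 .$$
Note that $\sqrt F\le L\sqrt\Gamma$. By (3),
$$\|(f_i-\hat f_i)_{i\in I}\|=L\|U_I^\top G\Phi\|\le\sqrt{3L}. \tag{6}$$
The quantity to be bounded, divided by $N(z_0)$, equals
$$\sum_I\sigma_if_ie^{t_i}+\sum_Hf_je^{t_j}\big(e^{\langle z,\Delta_j\rangle}-1\big).$$
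The definition of the moves gives $\sum_Hf_j\langle z,\Delta_j\rangle=-\sum_I\sigma_i\hat f_i(\langle z_0,x_i\rangle+t_i)$. The displayed quantity is therefore $T_1+T_2+T_3$, where
$$T_1=\sum_I\sigma_i\big(f_i-\hat f_i\langle z_0,x_i\rangle\big),$$
$$T_2=\sum_I\sigma_ig_i(t_i),\qquad g_i(t)=f_i(e^t-1)-\hat f_it,$$
$$T_3=\sum_Hf_j\Big(e^{t_j}\big(e^{\langle z,\Delta_j\rangle}-1\big)-\langle z,\Delta_j\rangle\Big).$$

*Step 5: uniform estimates.* At each level $l$ we apply Fact 2, with $t=\tau_l=30\lambda^3/\alpha_l^2$, to two linear images of $\Xi$. The maps depend only on $(z_0,z_{l-1},z_l)$, and only on $z_0$ when $l=0$. There are at most $\exp(24\lambda^3/\alpha_l^2)$ such triples.

All the estimates below therefore hold for every $z$ at once, except with probability $\sum_l2e^{-6\lambda^3/\alpha_l^2}\le e^{-4\lambda}$. We use $\alpha_l\sqrt{\tau_l}\le C\lambda^{3/2}$ throughout.

**The term $T_1$.** It is a linear functional of the second and third blocks of $\Xi$, of norm at most $1+R^2\le2\lambda$. Hence
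$$|T_1|\le C\lambda\sqrt{\tau_0}\le C\lambda^{5/2}\sqrt L.$$

**The term $T_2$.** On $[-2\alpha,2\alpha]$ we have $|g_i'|\le\kappa_i:=4\alpha f_i+|f_i-\hat f_i|$. By (6) and $\sum_if_i^2\le F$,
$$\|\kappa\|\le4\alpha\sqrt F+\sqrt{3L}\le C\sqrt{L\Gamma}.$$
By (5), the vector $(g_i(t_i^l)-g_i(t_i^{l-1}))_{i\in I}$ has norm at most $3\alpha_l\|\kappa\|$. Its inner product with $\sigma$ is thus at most $C\lambda^{3/2}\|\kappa\|$ in absolute value. The last increment, from $t^{l^*}$ to $t$, contributes at most $\|\kappa\|$ deterministically. Since $g_i(0)=0$, summing over the levels gives
$$|T_2|\le C\lambda^{5/2}\sqrt{L\Gamma}.$$

**The term $T_3$.** Put $Q=\sum_Hf_j\langle z,\Delta_j\rangle^2$. Then $\sqrt Q=\|DZz\|$, where
$$Z=\sum_I\sigma_iu_ix_i^\top,\qquad D=\mathrm{diag}(\sqrt{f_j})_{j\in H}\,U_H^\top .$$
By (3), $\|D\|_{\rm op}\le1$ and $\|D\|_F\le\sqrt{F/L}$.

The fourth block of $\Xi$ is $\sqrt LZ/R$, so $Zz_0$ is $C\lambda\alpha$-subgaussian. Hence
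$$\|DZz_0\|\le C\lambda\alpha\big(\sqrt{F/L}+\sqrt{\tau_0}\big)\le C\lambda^{5/2}\sqrt\Gamma .$$
For $l\ge1$ we have $DZ(z_l-z_{l-1})=DU_I\,\mathrm{diag}(t_i^l-t_i^{l-1})_{i\in I}\,\sigma$. The matrix applied to $\sigma$ has operator norm at most $C\alpha_l$ and Frobenius norm at most $C\alpha_l\sqrt{F/L}$. This increment therefore has norm at most $C\lambda^{3/2}\sqrt\Gamma$. Finally, $\|DZ(z-z_{l^*})\|\le\sqrt3$ by (3) and (5). Summing,
$$\sqrt Q\le C\lambda^{5/2}\sqrt\Gamma.$$

For $|t|,|y|\le1$,
$$|e^t(e^y-1)-y|=|(e^t-1)y+e^t(e^y-1-y)|\le2|ty|+3y^2 .$$
By (4), (5) and Cauchy–Schwarz,
$$|T_3|\le2\alpha\sqrt{FQ}+3Q\le C\lambda^{5/2}\sqrt L\,\Gamma+C\lambda^5\Gamma .$$

*Step 6: conclusion.* Since $\lambda^{5/2}\le\sqrt L$, the total error is at most
$$C\lambda^{5/2}\sqrt L\,\Gamma N(z_0)=C\lambda^{5/2}L^{-3/2}\big(B_X(z_0)+L^2N(z_0)\big).$$
Here $N(z_0)\le N(z)$ and $B_X(z_0)\le e^\alpha B_X(z)$. The three failure probabilities add up to at most $3e^{-4\lambda}\le e^{-3\lambda}$. ∎

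### A.3 Proof of Lemma 2

One halving proceeds as follows. Declare all points active. Apply Algorithm 1 to the active family, set $S$ aside with doubled multiplicity, and make $H'$ the active family. When two active points remain, set one aside with doubled multiplicity and discard the other. This last step has error at most $N(z)$, so it also obeys the bound of Lemma 1. Exactly half of the points have now been set aside.

Performing $\ell$ halvings takes $T\le2\ell\lambda\le4\lambda^2$ steps. Each point moves by at most $TC\lambda^{3/2}L^{-1/2}/R$ in total, which is at most $\theta\eta^{1/3}/R$ when $C_1$ is large. Thus, as long as earlier steps succeed, every step receives an admissible family. All steps succeed except with probability $Te^{-3\lambda}\le e^{-\lambda}$.

Let $V(z)$ be the current sum over all points, counted with multiplicity, and let $\gamma=C\lambda^{5/2}L^{-3/2}$. Multiplicities are at most $2^\ell$. By Lemma 1, each step multiplies $V(z)+2^\ell L^2N(z)$ by a factor in $[1-\gamma,1+\gamma]$. For large $C_1$ we have $2T\gamma\le\theta\eta\le1$, so the overall factor lies in $[1-\theta\eta,1+\theta\eta]$. ∎

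### A.4 From exponentials to moments

**Lemma 4.** *Let $\nu,\nu'$ be measures on $\mathbb R$, and let $0<\eta\le\frac12$. Suppose that $\int e^{tx}d\nu\le1$ and $|\int e^{tx}d(\nu'-\nu)|\le\eta$ for all $t\in[-1,1]$. Then*
$$\Big|\int x^p\,d(\nu'-\nu)\Big|\le C\eta\log^{2p}(1/\eta)\qquad(0\le p\le4).$$

*Proof.* By positivity, the entire function $h(\zeta)=\int e^{\zeta x}d(\nu'-\nu)$ is bounded by $3$ on the closed unit disc. Its Taylor coefficients are therefore at most $3$ in absolute value. Its Taylor polynomial of degree $D=4+\lceil\log_2(1/\eta)\rceil$ is bounded by $\eta+3\cdot2^{-D}\le2\eta$ on $[-\frac12,\frac12]$. Applying Fact 4 $p$ times gives $|h^{(p)}(0)|\le2\eta(2D^2)^p$. ∎

In the next lemma and in Sections A.5 and A.6, put $\eta=c\,\varepsilon/\log^4(2/\varepsilon)$ with $c$ sufficiently small. Let
$$b(q,U)=\sum_ie^{q^\top k_i+\langle U,M_i\rangle},$$
and let $b'$ be the corresponding weighted sum for the new cache.

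**Lemma 5.** *Suppose that $|b'-b|\le10\eta\,b$ for all $\|q\|\le\rho$ and $\|U\|_F\le1$. Then the new cache is an $\varepsilon$-compaction, and it preserves the variances in Theorem 1 within $\varepsilon$.*

*Proof.* Taking $U=0$ gives (2). Now fix $q$ and $U$. Let $\nu$ put mass $e^{q^\top k_i}/(eB(q))$ at $\langle U,M_i\rangle$. Define $\nu'$ from the new cache with the same denominator.

Lemma 4 applies with $10\eta$ in place of $\eta$. For small $c$, the moments of orders $0,1,2$ of $e\nu$ and $e\nu'$ differ by at most $\varepsilon/100$. The measure $e\nu$ is a probability measure on $[-1,1]$. After $e\nu'$ is normalised, the first and second moments therefore differ by at most $3\varepsilon/100$, and the variances by at most $\varepsilon$. Taking the supremum over $U$ gives (1). ∎

### A.5 Proof of Theorem 1

If $n\le e^\rho\varepsilon^{-4/3}$, return the original cache. Otherwise put
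$$x_i=(\sqrt\rho\,k_i,M_i),\qquad z=(q/\sqrt\rho,U),\qquad R=\sqrt{\rho+1}+1/\sqrt{\rho+1},\qquad a_i=e^{-R^2/2}. \tag{7}$$
Then $R^2\le\rho+4$, $\|z\|\le R$, and the family has slack $1$. Also $b=\sum_ie^{\langle z,x_i\rangle}$. By centring and Jensen's inequality, $b\ge n/e$.

Let $n_0$ be the least power of two that is at least $20e^{2R^2}/\eta^2$. This is polynomial in $n$. Sample $n_0$ points independently and uniformly. The sample mean of $\psi(x)$ has mean squared error at most $e^{R^2}/n_0$. By Markov's inequality and Cauchy–Schwarz, with probability at least $0.95$ the sample mean $b_0(z)$ of $e^{\langle z,x\rangle}$ is within $\eta$ of $b/n$ for all $\|z\|\le R$.

Take $\lambda=R^2+\log n_0$, so that $3\le\lambda\le C\Lambda$, and take $L$ as in Lemma 2. Let $s$ be the least power of two that is at least $L^2e^{R^2}$. Then $s\le C\Lambda^{20}e^\rho\varepsilon^{-4/3}$.

If $n_0\le s$, keep the sample. Otherwise reduce it to $s$ points by Lemma 2, which fails with probability at most $e^{-3}<0.05$. The mean $b_1(z)$ of $e^{\langle z,x\rangle}$ over the final points satisfies
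$$|b_1-b_0|\le\eta\big(b_0+L^2e^{R^2}/s\big)\le\eta(b_0+1).$$
Read the final points as pairs through (7), and give them equal weights with total $n$. Then
$$|b'-b|\le\eta(b+3n)\le10\eta\,b,$$
and Lemma 5 applies. Each point, and hence each key and value, has moved by at most $\eta^{1/3}\le\varepsilon^{1/3}$. ∎

### A.6 Proof of Theorem 3

Use the points (7). Put $\lambda=R^2+\log(n/\delta)$ and take $L$ as in Lemma 2. Let $s$ be the least power of two that is at least $2L^2e^{R^2+\rho\mu}$. If $s>n$, store everything.

Otherwise keep a buffer for each level $j\le\log_2n$, whose points have weight $2^j$. New points enter level $0$. When a buffer holds $s$ points, halve it by Lemma 2 with $\ell=1$ and fresh randomness, and pass the result to the next level. This meets the size bound.

A point passes through at most $2\lambda$ halvings, each of which moves it by at most $1/(4\lambda R)$. The required slack is therefore always available. There are at most $n$ halvings. Conditionally on its input, each fails with probability at most $e^{-\lambda}\le\delta/n$, even if the stream is adaptive.

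Suppose that all halvings succeed, and put $h(x)=e^{\langle z,x\rangle}+e^{-\rho\mu}$. By the choice of $s$, a halving $X\to Y$ satisfies
$$\Big|2\sum_Yh-\sum_Xh\Big|\le\frac\eta{4\lambda}\Big(\sum_Xe^{\langle z,x\rangle}+2L^2e^{R^2}\Big)\le\frac\eta{4\lambda}\sum_Xh .$$
By induction, the weighted sum of $h$ over a block sent to level $j$ is within a factor $(1\pm\frac\eta{4\lambda})^j$ of the sum over the tokens that produced it. This factor lies in $[1-\eta,1+\eta]$.

Total weight is preserved, so at time $\tau$ we have $|b'-b|\le\eta(b+\tau e^{-\rho\mu})$. If $\mu_\tau\le\mu$, Jensen's inequality gives $b\ge\tau e^{-\rho\mu-1}$. Hence $|b'-b|\le10\eta\,b$, and Lemma 5 applies. ∎

### A.7 The upper bound in Theorem 4

It suffices to reach error $O(\varepsilon)$. Sample $n_0=\lceil20/\varepsilon^2\rceil$ points of $P$. The Gaussian kernel has features of unit norm, so, as in Section A.5, the sample has uniform error at most $\varepsilon$ with probability at least $0.95$. Put $r=1+\sqrt{2\log(1/\varepsilon)}$.

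*Clustering.* Cluster the sample in phases. Within a phase, pick a remaining point and grow a ball around it from radius $0$ in steps of $2r$. Stop when one more step would at most double the number of remaining points in the ball. The points in the ball form a cluster. Those in the next shell are postponed to the next phase.

Clusters have radius at most $2r\log_2n_0$, and clusters of the same phase are more than $2r$ apart. Each phase clusters at least half of its points. Split every cluster into pieces whose sizes are distinct powers of two. Every $z$ is then within distance $r$ of at most $p=(1+\log_2n_0)^2$ pieces.

*Compression.* Put $R=2r\log_2n_0+r$, $\lambda=R^2+\log(20n_0)$ and $\eta=\varepsilon/p$. Take $L$ as in Lemma 2. If $n_0<L^2$, keep the sample. Otherwise let $\ell$ be maximal with $2^\ell L^2\le n_0$, and delete the pieces of size less than $2^\ell$.

For each other piece, take the centre of its cluster as origin and use amplitudes $e^{-1-\|x_i\|^2/2}$. This family has slack $1$, and
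$$eB_X(z)/N(z)=\sum_ie^{-\|z-x_i\|^2/2}.$$
Apply Lemma 2 to it. All these applications succeed with probability at least $0.95$. Each $e2^\ell B_Y/N$ is a positive combination of Gaussians with coefficients at most $e2^\ell$. At most $n_0/2^\ell\le2L^2$ centres remain, which is the stated size.

*Error.* A piece within distance $r$ of $z$ contributes error at most $4\eta n_0$, whether it was compressed or deleted. Any other piece contributes at most $e\cdot e^{-(r-1)^2/2}=e\varepsilon$ times its size, both before and after compression. After division by $n_0$, the total error is $O(\varepsilon)$. ∎

## B Proofs of the lower bounds

### B.1 Proof of Lemma 3

*Step 1: a penalty.* Write $y=(u,v,x,u',v',x')$, where $u,v,u',v'\in\mathbb R^{\sqrt d}$ and $x,x'\in\mathbb R^d=\mathbb R^{\sqrt d}\otimes\mathbb R^{\sqrt d}$. Let $x^2$ denote the coordinatewise square, and put $\pi(u)=\|uu^\top-\mathrm{diag}(u)\|_F^2$. Let $g(y)$ be the sum of
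$$\pi(u)+\pi(v)+\|x-u\otimes v\|^2+\|x^2-x\|^2$$
and the same expression in the primed variables. Thus $g$ is a sum of $O(d)$ monomials of degrees $2$ to $4$, with bounded coefficients.

Let $a$ maximise $u_a$. Since $\sum_iu_i^3\le u_a\|u\|^2$,
$$\pi(u)=\|u\|^4-2\sum_iu_i^3+\|u\|^2\ge\|u\|^2\|u-e_a\|^2 .$$
Let $\bar u$ be the nearer of $0$ and $e_a$ to $u$. The farther one is at distance at least $\max\{\frac12,\|u-\bar u\|\}$. Hence
$$\|u-\bar u\|\le2\sqrt g,\qquad\|u-\bar u\|^2\le\sqrt g.$$
Define $\bar v$ in the same way, and put $\bar x=\bar u\otimes\bar v\in\{0,e_1,\dots,e_d\}$. Then
$$\|x-\bar x\|\le\sqrt g+\|u-\bar u\|+\|v-\bar v\|+\|u-\bar u\|\|v-\bar v\|\le6\sqrt g. \tag{8}$$
Define $\bar x'$ likewise. Note that $\bar x\ne0$ implies $\|y\|\ge\|u\|\ge\frac12$.

*Step 2: tests that resist moves.* For $\tau\in\{\pm1\}^{d\times d}$ with $\|\tau\|_{\rm op}\le C\sqrt d$, define
$$\begin{aligned}p_\tau(y)&=(x^2)^\top\tau x'+x^\top\tau x'^2-x^\top\tau x'\\&=(x^2)^\top\tau x'^2-(x^2-x)^\top\tau(x'^2-x').\end{aligned}$$
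We claim that for every $y$,
$$|p_\tau(y)-\bar x^\top\tau\bar x'|\le C\big(\sqrt g+\sqrt d\,g\big). \tag{9}$$

If $g\le1$, use the second expression. By (8),
$$\|x^2-\bar x\|_1\le2\|x-\bar x\|+\|x-\bar x\|^2\le48\sqrt g,$$
and similarly for $x'$. The entries of $\tau$ are $\pm1$, so the first term is within $C\sqrt g$ of $\bar x^\top\tau\bar x'$. The second term is at most $\|\tau\|_{\rm op}\,g$ in absolute value.

If $g>1$, use the first expression. Now $\|x\|\le7\sqrt g$ and $\|x^2\|\le8\sqrt g$, and similarly for $x'$. Hence $|p_\tau|\le C\sqrt d\,g$, while $|\bar x^\top\tau\bar x'|\le1\le\sqrt g$. This proves (9).

Expanding the first expression by rows or columns of $\tau$ writes $p_\tau$ as a sum of $3d$ terms. Each is $\pm\sqrt d$ times a product of at most three unit linear forms. Therefore $\delta$-close measures satisfy
$$\Big|\int p_\tau\,d(\nu'-\nu)\Big|\le3d^{3/2}\delta. \tag{10}$$

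*Step 3: candidate instances.* By Hoeffding's inequality, a Hamming ball of radius $d^2/4$ contains at most an $e^{-d^2/8}$ fraction of all sign matrices. By Fact 5 and greedy selection, there is a set $\mathcal T$ of at least $\frac12e^{d^2/8}$ sign matrices with operator norms at most $C\sqrt d$ and pairwise Hamming distances at least $d^2/4$.

For $a,b\in[d]$, let $y_{ab}$ be the point with $x=u\otimes v=e_a$ and $x'=u'\otimes v'=e_b$, where $u,v,u',v'$ are basis vectors. Then $\|y_{ab}\|=\sqrt6$, $g(y_{ab})=0$ and $p_\tau(y_{ab})=\tau_{ab}$.

For $\sigma\in\mathcal T$, put $E_\sigma=\{y_{ab}:\sigma_{ab}=1\}$. This set is nonempty for large $d$, because $\|\sigma\|_{\rm op}<d$. Let $\nu_\sigma$ give mass $2/d^2$ to each of its points. With $\mathbf 1$ the all-ones matrix,
$$\int p_\tau\,d\nu_\sigma=\langle\tau,\mathbf 1+\sigma\rangle/d^2.$$

*Step 4: counting.* Suppose the lemma fails for every $E_\sigma$, with witnesses $\nu'_\sigma$ and $T_\sigma$. Closeness gives $\int g\,d\nu'_\sigma\le Cc_0d^{-1/2}$. Since the mass is at most $\sqrt d$, Cauchy–Schwarz gives $\int\sqrt g\,d\nu'_\sigma\le C\sqrt{c_0}$. Put
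$$Y_\sigma=\int_{T_\sigma}\bar x\,\bar x'^\top d\nu'_\sigma .$$
This matrix has at most $s_0=\lfloor c_0d^2\rfloor$ nonzero entries. By (8), for small $c_0$ its entrywise $\ell_1$ norm is at most
$$\int\|\bar x\|^2d\nu'_\sigma\le2\int\|x\|^2d\nu'_\sigma+72\int g\,d\nu'_\sigma\le4+Cc_0\le5 .$$

The points outside $T_\sigma$ with $\bar x\ne0$ have mass at most $\frac1{100}$. Integrate (9) against the positive measure $\nu'_\sigma$ and use (10). For small $c_0$ and all $\tau\in\mathcal T$,
$$\big|\langle\tau,Y_\sigma\rangle-\langle\tau,\mathbf 1+\sigma\rangle/d^2\big|\le\tfrac1{100}+C\sqrt{c_0}\le\tfrac18 .$$
For distinct $\sigma,\tau\in\mathcal T$, it follows that
$$\|Y_\sigma-Y_\tau\|_1\ge\langle\sigma,Y_\sigma-Y_\tau\rangle\ge\langle\sigma,\sigma-\tau\rangle/d^2-\tfrac14\ge\tfrac14 .$$

By comparing volumes, an $\ell_1$ ball of radius $5$ in $\mathbb R^{s_0}$ contains at most $41^{s_0}$ points at pairwise distance at least $\frac14$. Hence
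$$\tfrac12e^{d^2/8}\le|\mathcal T|\le\binom{d^2}{s_0}41^{s_0}\le(41e/c_0)^{c_0d^2}.$$
This is false for small $c_0$ and large $d$. So some $E_\sigma$ satisfies the lemma. ∎

### B.2 Proof of Theorem 2

*The instance.* Let $d$ be the largest perfect square with $c_0d^{-3/2}\ge C_2\,\varepsilon\log^8(1/\varepsilon)$, where $C_2$ is a large absolute constant. For small $\varepsilon_0$ we have $d\ge\max\{d_0,200^2\}$ and
$$c\,\varepsilon^{-4/3}\log^{-32/3}(1/\varepsilon)\le d^2\le\varepsilon^{-4/3}.$$
Take $E$ and $\nu$ from Lemma 3, and put
$$J=\lceil16e^\rho\rceil,\qquad\kappa=1-\frac1{2\rho},\qquad\beta=\frac1{5\sqrt\rho},\qquad t=\rho-\frac12 .$$

The key space is an orthogonal sum of $J$ blocks $\mathbb R\oplus\mathbb R^{2d+4\sqrt d}$. For each $j\le J$ and $y\in E$, there is one key that equals $(\kappa,\beta y)$ in block $j$ and is zero elsewhere.

These keys have norm at most $1-\frac1{4\rho}$, and their mean has norm at most $J^{-1/2}\le\frac1{4\rho}$. After centring, they therefore lie in the unit ball. Condition (2) is unchanged when both caches are translated by the same vector, so we work with the uncentred keys.

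*Each block needs many keys.* Let $(k'_l,w_l)_{l\le s}$ satisfy (2), and write block $j$ of $k'_l$ as $(\kappa_{lj},\beta y_{lj})$. Let $\nu'_j$ put mass
$$w_{lj}=\frac2{d^2}\,w_l\,e^{t(\kappa_{lj}-\kappa)}$$
at $y_{lj}$, for each $l$. Define $\nu_j$ from the original keys in the same way. Since $t\kappa\ge\rho-1$, the measure $\nu_j$ is $\nu$ plus an atom at the origin of mass at most $2Je^{-t\kappa}\le93$.

For $\|\zeta\|\le\frac1{10}$, the query that equals $(t,\zeta/\beta)$ in block $j$ and is zero elsewhere has norm at most $\rho$. At this query, (2) gives
$$\Big|\int e^{\langle\zeta,y\rangle}d(\nu'_j-\nu_j)\Big|\le\varepsilon\int e^{\langle\zeta,y\rangle}d\nu_j,\qquad\text{where }\int e^{\langle\zeta,y\rangle}d\nu_j\le100 .$$
In particular, $\nu'_j$ has mass at most $200\le\sqrt d$.

For a unit vector $v$, apply Lemma 4 to the images of $\nu_j/100$ and $\nu'_j/100$ under $y\mapsto\langle v,y\rangle/10$. It bounds the error in $\int\langle v,y\rangle^p$ by $C\varepsilon\log^8(1/\varepsilon)$ for $p\le4$. Polarisation extends this to products of $p$ unit linear forms, at the cost of a factor $p^p/p!\le11$. The atom at the origin does not affect moments of positive degree. Thus $\nu'_j$ is $c_0d^{-3/2}$-close to $\nu$.

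Say that $l$ *serves* block $j$ if $w_{lj}\ge\frac1{100s}$ and $\|y_{lj}\|\ge\frac12$. The indices that fail the first condition have total mass at most $\frac1{100}$. By Lemma 3, every block is served by more than $c_0d^2$ indices.

*Each key serves few blocks.* If $l$ serves some block, then $w_le^{t\|k'_l\|}\ge d^2/(200s)$. At the query $q=\rho k'_l/\|k'_l\|$, condition (2) and positivity give
$$w_le^{\rho\|k'_l\|}\le2B(q)\le2Jd^2e^\rho.$$
Dividing the two inequalities yields $e^{\|k'_l\|/2}\le400sJe^\rho$, so $\|k'_l\|\le C(\rho+\log s)$.

Each served block contributes at least $\beta^2/4=1/(100\rho)$ to $\|k'_l\|^2$. Hence $l$ serves at most $C(\rho+\log s)^3$ blocks. Counting the pairs $(l,j)$ in which $l$ serves $j$ gives
$$Cs(\rho+\log s)^3\ge c_0Jd^2 .$$
Either $s\ge e^\rho\varepsilon^{-4/3}$, or $\rho+\log s\le3\Lambda$. In both cases $s\ge c\,\Lambda^{-14}e^\rho\varepsilon^{-4/3}$. ∎

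### B.3 The lower bound in Theorem 4

Choose $d$, $E$ and $\nu$ as in Section B.2, and take $P=E$. Suppose that $\sum_{j\le s}c_je^{-\|z-y_j\|^2/2}$, with $c_j>0$, is uniformly within $\varepsilon$ of $\mathrm{KDE}_P$. Let $\nu'$ put mass $\frac{2|E|}{d^2}c_je^{3-\|y_j\|^2/2}$ at $y_j$.

All points of $E$ have norm $\sqrt6$. Multiplying the approximation bound by $\frac{2|E|}{d^2}e^{3+\|z\|^2/2}$ therefore gives, for $\|z\|\le1$,
$$\Big|\int e^{\langle z,y\rangle}d(\nu'-\nu)\Big|\le100\varepsilon,\qquad\text{while }\int e^{\langle z,y\rangle}d\nu\le100 .$$
So $\nu'$ has mass at most $200$. By Lemma 4 and polarisation, it is $c_0d^{-3/2}$-close to $\nu$. Lemma 3 with $T=\{y_1,\dots,y_s\}$ now forces
$$s>c_0d^2\ge c\,\varepsilon^{-4/3}\log^{-32/3}(1/\varepsilon).\qquad∎$$
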